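# THE NUMBER OF SEGMENTS NEEDED IN PIECEWISE-LINEAR APPROXIMATION METHODS

Claude

*Autonomous unpublished manuscript*

## Abstract

We bound the number of linear programs needed to minimize a separable convex function over a polytope in $\mathbf R^n$ when each program may use at most $k$ segments per variable. The constraints are accessible only through a solver that returns primal and dual solutions. For even $k$, $O(n^{1/k}\log(1/\epsilon))$ programs give relative accuracy $\epsilon$. For strictly convex separable quadratics and any $k$, $O(n^{1/(2k)}\log(1/\epsilon))$ suffice. For *centered* methods, which include the Frank-Wolfe method and grid interpolation about the current iterate, we prove lower bounds with exponents $1/(k+1)$ and $1/(2k+1)$, up to a factor $O(k^2)$. For arbitrary randomized methods the exponents are $1/(2k+2)$ and $1/(4k+3)$. Consequently, polylogarithmically many programs give constant relative accuracy exactly when $k=\Omega(\log n/\log\log n)$. For fixed $k$, no centered method improves on the order of the dimension-free Frank-Wolfe bound.

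## 1. Introduction

We study problems of the form

$$\min\ s(x)=\sum_{i=1}^n s_i(x_i)\qquad s.t.\ x\in F, \tag{P}$$

where $F$ is a polytope contained in a given box $H$. Each $s_i$ is convex and continuous on the corresponding side $J_i$ of $H$. In the *quadratic case*, $s_i$ is a strictly convex quadratic and we take $J_i=\mathbf R$. We write $J=\prod J_i$, and $s^*$ for the optimal value.

The method of [Feijoo and Meyer, 84] for nonseparable objectives forms a problem (P) at every iterate and replaces it by a piecewise-linear one. Its authors observe that a few segments per variable are usually all that must be generated. A single segment gives the Frank-Wolfe subproblem, while arbitrarily many give (P) to any accuracy. This raises the question of what each additional segment is worth, if the breakpoints and slopes are chosen as well as possible.

**Definition 1.1.** *A $k$-segment function is the maximum of at most $k$ affine functions on a compact interval (possibly a point), and is $+\infty$ elsewhere. A call submits $k$-segment functions $\Phi_1,\dots,\Phi_n$ to a solver for*

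$$\min\ \Phi(x)=\sum_i\Phi_i(x_i)\qquad s.t.\ x\in F. \tag{AP}$$

*If (AP) is feasible, the solver returns a solution $v$ and a multiplier $q\in\partial\Phi(v)$ such that $q\cdot x\ge q\cdot v$ on $F$. Otherwise it returns an inequality $q\cdot x\ge\gamma$ that holds on $F$ and fails throughout the domain of $\Phi$.*

A *method* knows $s$, $H$ and a point $z^0\in F$, and learns about $F$ only through calls. It may randomize, and all its other computations are free. It must work whichever valid answers the solver gives. Its goal is an *$\epsilon$-solution*, that is, a point $x\in F$ with

$$s(x)-s^*\le\epsilon\,\big(s(z^0)-\min_J s\big).$$

**Definition 1.2.** *A variable $i$ with $s_i$ even is untouched if it is zero in $z^0$ and in all vectors $v,q$ returned so far. A method is centered if every $\Phi_i$ that it submits for an untouched variable is minimized at $0$, and its output vanishes on the untouched variables.*

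This is an analogue of the zero-respecting condition of [Carmon, et al, 20]. It holds for the Frank-Wolfe method. It also holds for schemes that interpolate the $s_i$ on grids through the current iterate, however spaced, and then move along the resulting direction.

Table 1.1 lists our bounds on the number of calls. The upper bounds omit a factor $O(\log(1/\epsilon))$ and are attained by a deterministic centered method. The lower bounds hold for $\epsilon=1/4$, allow randomization, and omit a divisor $O(k^2)$.

| Objective | Upper bound | Lower bound, centered | Lower bound, arbitrary |
|---|---|---|---|
| Separable convex | $n^{1/k}$ ($k$ even) | $n^{1/(k+1)}$ | $n^{1/(2k+2)}$ |
| Quadratic case | $n^{1/(2k)}$ | $n^{1/(2k+1)}$ | $n^{1/(4k+3)}$ |

Table 1.1: Number of linear programs

Methods with two segments go back to [Meyer, 79]. The scaling method of [Hochbaum and Shanthikumar, 90] solves logarithmically many linear programs with $O(n\Delta)$ segments per variable, where $\Delta$ is the largest subdeterminant of the constraints. It guarantees accuracy in $x$ rather than in value. A polynomial method for arbitrary linear constraints is given in [Chubanov, 16], and the number of subgradient evaluations needed is studied in [Dong, et al, 22].

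The closest lower bounds are those for linear minimization over all of $F$ ([Jaggi, 13], [Lan, 13]). They use a simplex, of which each call reveals one vertex. That argument fails here even for $k=1$, since the bounds $x_i\le1/n$ produce the center of the simplex at once. Other subproblems lying between linear minimization and projection are considered in [Garber and Hazan, 16] and [Garber, 26]. We know of no earlier lower bound in the model of Definition 1.1.

Section 2 gives a primal-dual iteration and a condition on the approximations under which it converges linearly. Section 3 shows how to meet this condition with $k$ segments. Section 4 proves the lower bounds, and section 5 discusses their consequences and limitations.

## 2. A primal-dual iteration

The algorithm maintains a point $z\in F$ and an inequality $p\cdot x\ge\mu$ valid on $F$. It averages both with the solver's answers, as in the primal-dual view of conditional gradient methods ([Bach, 15]). Define

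$$g_i(t)=s_i(t)-p_it-\min_{t'\in J_i}\big(s_i(t')-p_it'\big),\qquad g(x)=\sum_i g_i(x_i),$$

and let $B=\mu+\min_{x\in J}(s(x)-p\cdot x)$. Then

$$s(x)-p\cdot x+\mu=B+g(x). \tag{1}$$

Hence $B\le s^*$, and the *gap* $G:=s(z)-B$ is at least $g(z)$. For a parameter $T>1$ put

$$A_i(t)=T\,g_i\Big(z_i+\frac{t-z_i}{T}\Big)-(T-1)\,g_i(z_i),\qquad e_i=\frac{G}{4n}+\frac{g_i(z_i)}2 .$$

Convexity gives $A_i\le g_i$. Also $\sum_i e_i\le 3G/4$.

**Definition 2.1.** *A $k$-segment function $\phi_i$ with domain $I_i\subseteq J_i$ is admissible if*

(a) $z_i\in I_i$;

(b) $A_i-e_i\le\phi_i\le Tg_i$ *on* $I_i$;

(c) $g_i\ge G/T$ *on* $J_i\setminus I_i$.

**Algorithm 2.2:**

Step 0: *Let $z\leftarrow z^0$, $p\leftarrow0$, $\mu\leftarrow0$.*

Step 1: *If $G=0$, stop. Otherwise choose admissible $\phi_i$ and call the solver with $\Phi_i(t)=p_it+\phi_i(t)$, obtaining $v$ and $q$.*

Step 2: *Replace $z$ by a minimizer of $s$ on $[z,v]$. Replace $(p,\mu)$ by $(1-\alpha)(p,\mu)+\alpha(q,\,q\cdot v)$, where $\alpha\in[0,1]$ maximizes the new value of $B$. Go to Step 1.*

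Every call is feasible by (a), and the new inequality is valid on $F$.

**Lemma 2.3.** *Each iteration multiplies $G$ by at most $1-1/(4T)$.*

Proof: Let $\phi=\sum\phi_i$, $r=q-p\in\partial\phi(v)$, and $w=p\cdot v-\mu+\phi(v)$. For $z'=z+(v-z)/T$, identity (1) and condition (b) give

$$
\begin{aligned}
s(z')&=\Big(1-\frac1T\Big)s(z)+\frac1T\Big(B-\mu+p\cdot v+\sum_iA_i(v_i)\Big)\\
&\le s(z)+\frac1T\Big(w-\frac G4\Big).
\end{aligned}\tag{2}
$$

For a given $\alpha$, the new value of $B$ is the minimum over $x\in J$ of

$$\mathcal L_\alpha(x)=B+g(x)+\alpha\big(p\cdot v-\mu-r\cdot(x-v)\big).$$

If $x\in\prod I_i$, then $r\cdot(x-v)\le\phi(x)-\phi(v)\le Tg(x)-\phi(v)$, so $\mathcal L_{1/T}(x)\ge B+w/T$. For every other $x\in J$, condition (c) gives $\mathcal L_0(x)\ge B+G/T$.

The function $\mathcal L$ is continuous, convex in $x$ and affine in $\alpha\in[0,1]$, so the minimum and maximum may be interchanged ([Sion, 58]). Thus the new $B$ is at least $B+\min(w,G)/T$.

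If $w\le G$, this and (2) show that the gap falls by at least $G/(4T)$. If $w>G$, it falls by at least $G/T$, because $s(z)$ does not increase. ∎

## 3. Choice of the segments and rate of convergence

Condition (b) asks for a polygon between two convex curves, a problem of the kind treated in [Burkard, et al, 91]. Here the lower curve is stretched horizontally and the upper curve vertically. As a result, each new pair of lines raises the level of $g_i$ that can be reached by a factor of order $T^2$.

**Lemma 3.1.** *If $k$ is even, $G>0$ and $T=9n^{1/k}$, then admissible functions exist.*

Proof: We drop the subscript $i$ and assume that the interval $J$ is not a point. Say that a line $\ell$ *covers* $t$ if $\ell(t)\ge A(t)-e$. Write $y=z+(t-z)/T$, so that $A(t)=Tg(y)-(T-1)g(z)$.

We first find two lines below $Tg$ that together cover $\{g\le\lambda_1\}$, where $\lambda_1=(T-1)e/2$.

*Case 1: $g(z)\le e/2$.* Suppose $z$ is not the right end of $J$. Let $\ell$ be the steepest line through $(z,g(z)-e)$ that stays below $Tg$ to the right of $z$. It touches $Tg$ at some $x>z$. Its slope is positive and $\ell(z)<0$, so it lies below $Tg$ on the left as well.

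The convex function $g-\ell-e$ vanishes at $z$ and is negative at $x$, and

$$A(t)-\ell(t)-e=T\big(g(y)-\ell(y)-e\big).$$

So if $t\ge z$ is not covered, then $y>x$ and

$$g(t)\ge A(t)>\ell(t)+e\ge\ell(t)-\ell(z)>T\big(\ell(x)-\ell(z)\big)\ge Te/2 .$$

The mirror construction handles the left of $z$.

*Case 2: $g(z)>e/2$.* By symmetry, assume that $g$ has a zero $o<z$. The zero line covers $\{g\le e\}$, since $A\le g$. If $g$ exceeds $e$ to the right of $o$, add a supporting line of $Tg$ at the point $x>o$ where $g(x)=e$. This line is at least $Te$ to the right of $x$, so it covers every $t\ge x$ with $g(t)\le Te$.

Now let $t<o$ be uncovered. Then $A(t)>0$, that is, $g(y)>(1-1/T)g(z)$. If $y\ge o$, convexity would give

$$g(y)\le\frac{y-o}{z-o}\,g(z)\le(1-1/T)g(z).$$

Therefore $y<o$. Since $o-t\ge T(o-y)$, we obtain $g(t)\ge Tg(y)>(T-1)g(z)>\lambda_1$. This completes Case 2.

Next let $\lambda\ge\lambda_1$. Since $T\ge9$, we have $\lambda\ge4e\ge2g(z)$. If $g$ exceeds $\lambda$ to the right of $z$, take $x>z$ with $g(x)=\lambda$ and a supporting line $\ell$ of $Tg$ at $x$. Its slope is at least $T\lambda/(2(x-z))$.

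If $t>x$ is not covered by $\ell$, then $Tg(y)\ge A(t)>T\lambda$, so $y>x$. Hence $t-x>(T-1)(x-z)$ and

$$g(t)\ge A(t)>\ell(t)>T\lambda\Big(1+\frac{T-1}2\Big)>\frac{T^2\lambda}2 .$$

The same argument applies on the left. Thus two more lines extend the covered level from $\lambda$ to $T^2\lambda/2$.

With $k$ lines we therefore cover $I=\{g\le\lambda\}$, where

$$\lambda=\frac{(T-1)e}{2}\Big(\frac{T^2}2\Big)^{k/2-1}\ge\frac{TG}{9n}\Big(\frac T2\Big)^{k-2}\ge\frac GT .$$

The interval $I$ contains $z$, and the maximum of the lines on $I$ is admissible. ∎

**Lemma 3.2.** *In the quadratic case, if $k\ge1$, $G>0$ and $T=8n^{1/(2k)}$, then admissible functions exist.*

Proof: See Appendix.

**Theorem 3.3.** *For even $k$, Algorithm 2.2 finds an $\epsilon$-solution of (P) within $\lceil36\,n^{1/k}\ln(1/\epsilon)\rceil$ calls. In the quadratic case, for every $k\ge1$, it does so within $\lceil32\,n^{1/(2k)}\ln(1/\epsilon)\rceil$ calls. In both cases the algorithm can be taken to be centered.*

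Proof: The initial gap is $s(z^0)-\min_Js$, and $s(z)-s^*\le G$ throughout. The bounds now follow from lemmas 2.3, 3.1 and 3.2.

An untouched variable has $z_i=p_i=0$ and an even $g_i$. If supporting lines are chosen symmetrically, both constructions give an even convex $\Phi_i$, which is minimized at $0$. ∎

## 4. Ladder polytopes and lower bounds

The hard instances send a unit of flow through a sequence of stages. Each stage has one element for every breakpoint and every slope that an approximation can place on one side of the origin. We will show that a new stage is likely to absorb all the flow that reaches it, so that the stages behind it stay hidden. The chain principle is that of [Nemirovski and Yudin, 83].

Fix integers $K,\beta\ge2$ and an even integer $m$. For $j=1,\dots,K$ let

$$a_j=8\beta^{j-1},\qquad N_j=8Ka_j,\qquad c_j=\beta^{-\lfloor(j-1)/2\rfloor}.$$

These numbers satisfy

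$$
\begin{aligned}
c_{j+1}&=c_j, & a_jc_j^2&=8 &&(j\text{ odd}),\\
a_{j+1}c_{j+1}&=a_jc_j, & a_jc_j^2&=8\beta &&(j\text{ even}).
\end{aligned}\tag{3}
$$

A *ladder* has $m$ consecutive stages, each consisting of elements $1,\dots,K$ in that order. Element $j$ owns $N_j$ variables, and different elements own disjoint sets. This requires at most $128mK\beta^{K-1}$ variables.

One unit of flow enters the first stage and produces a *load* $y\in[0,1]^n$ as follows.

- An element with $j$ odd is a *gate*. All the flow $\xi$ that reaches it passes on, and each of its variables has load $c_j\xi$.
- An element with $j$ even is a *drain*. Any part $\eta$ of the flow that reaches it may leave the ladder. Its variables then carry any loads with $0\le y_i\le c_j\eta$ and $\sum_i y_i=a_jc_j\eta$.
- Flow that passes the last stage leaves freely. Variables owned by no element have load zero.

The loads form a polytope $Y$. We take $H=[-1,1]^n$ and treat two cases together.

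*Centered case:* $K=k+1$ and $F=\{(\sigma_iy_i)_i\mid y\in Y\}$, for signs $\sigma_i=\pm1$.

*General case:* $K=2k+2$, all $\sigma_i=1$, and $F=\{x\in H\mid x\ge y\text{ for some }y\in Y\}$.

A point of $F$ is *drained* if it arises from a flow that leaves entirely through drains. The starting point $z^0$ is the signed load obtained by dividing the flow equally among the drains of the first $m/2$ stages, with equal loads within each drain.

Let $\omega$ be the piecewise-linear interpolant of $t^2$ at $0$ and at $\pm\beta^{-l}$, $0\le l\le K$.

**Lemma 4.1.** *Suppose that either*

(i) $s(x)=\sum_i\omega(x_i)$ *and* $\beta=32mK^2$, *or*

(ii) $s(x)=\|x\|_2^2$ *and* $\beta=128m^2K^4$.

*Then every drained point satisfies $s(x)-s^*\ge s(z^0)/3$.*

Proof: Both objectives are nondecreasing in each $|x_i|$, so it suffices to consider loads. By (3), a gate costs at most $N_jc_j^2=64K$. All gates together therefore cost at most $E:=64mK^2$. Sending the whole flow past the last stage shows that $s^*\le E$. Let $M=m\lfloor K/2\rfloor$ be the number of drains.

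(i) We have $c_jt-c_j^2/\beta\le\omega(t)\le c_jt$ on $[0,c_j]$. So a drain with outflow $\eta$ costs between $8\beta\eta-64K$ and $8\beta\eta$. Since $8\beta=4E$, a drained point costs at least $3E$, while $s(z^0)\le5E$.

(ii) A drain costs at least $(a_jc_j\eta)^2/N_j=\beta\eta^2/K$, with equality for equal loads. So a drained point costs at least $W:=\beta/(KM)$, while $s(z^0)\le2W+E$. The claim follows from $W\ge4E$. ∎

We now choose the variable sets of the elements uniformly at random. In the centered case the signs are also uniform and independent. To *expose* a stage is to reveal its sets and signs.

Consider a call and a variable $i$ outside the exposed stages. In the centered case, assume that all such variables have $\Phi_i$ minimized at $0$. The cost of a load $y\ge0$ on variable $i$ is

$$\chi_i(y)=\Phi_i(\sigma_iy)\quad\text{(centered case)},\qquad\chi_i(y)=\min_{y\le t\le1}\Phi_i(t)\quad\text{(general case)}.$$

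This function is convex, piecewise-linear and nondecreasing. We list its parameters from the outside in. Let $\pi_1$ be the right end of its domain, $\pi_2$ the slope of its last segment, $\pi_3$ the left end of that segment, $\pi_4$ the preceding slope, and so on. The list continues with zeros once the origin is reached, and it is all zeros if $\chi_i\equiv+\infty$. For odd $j$,

$$\text{the slope of }\chi_i\text{ is at most }\pi_{j+1}\text{ on }[0,\pi_j],\text{ and at least }\pi_{j+1}\text{ beyond }\pi_{j+2}. \tag{4}$$

In the general case $\chi_i$ has at most $k$ segments of positive slope, so $\pi_K=0$. In the centered case there are two possibilities:

- If $0$ is interior to a segment of $\Phi_i$, that segment is flat, and one side has at most $(k-1)/2$ other segments.
- Otherwise, one side has at most $k/2$ segments.

In both situations $\pi_K=0$ for at least one choice of $\sigma_i$. Fix such a *preferred sign* for each variable ($+1$ in the general case), and denote the corresponding parameters by $\pi_{ij}$.

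Suppose that $n'$ variables lie outside the exposed stages. For $j=1,\dots,K$ in turn, let $Q_j$ consist of the $\lfloor n'/K\rfloor$ of them with the smallest $\pi_{ij}$, among those not in $Q_1\cup\dots\cup Q_{j-1}$. Ties are broken by index. With $\bar\pi_j=\max_{i\in Q_j}\pi_{ij}$, we have

$$\pi_{ij}\le\bar\pi_j\ \text{ on }Q_j,\qquad\pi_{ij}\ge\bar\pi_j\ \text{ on }Q_{j+1},\qquad\bar\pi_K=0. \tag{5}$$

A variable of element $j$ of the next stage is *typical* if it lies in $Q_j$ and has its preferred sign. The stage is *good* for the call if each element $j$ has at least $a_j$ typical variables.

**Lemma 4.2.** *Given the exposed stages, the next stage is good for any fixed call with probability at least $1/2$.*

Proof: Since $n'\ge K$, each variable of element $j$ is typical with probability at least $1/(4K)$. The number of typical variables thus has mean $\nu\ge2a_j$. Its variance is at most $\nu$, because the sampling is without replacement. By Chebyshev's inequality, this number is below $a_j$ with probability at most $4/\nu\le2/a_j$. Finally, $\sum_j2/a_j\le1/2$. ∎

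**Lemma 4.3.** *If stage $h$ is good for a call, then the call has a valid answer that depends only on the call and the first $h$ stages. Any solution $v$ in this answer is drained. In the centered case, the returned vectors vanish outside the first $h$ stages.*

Proof: Define a polyhedron $F_h\supseteq F$ by keeping only the first $h$ stages and letting the flow that passes them leave freely. The other variables are unrestricted in the centered case, and range over $[0,1]$ in the general case. We solve (AP) over $F_h$.

If this problem is infeasible, we return an inequality separating $F_h$ from the domain of $\Phi$.

Otherwise, let $\xi_j$ denote the flow that passes element $j$ of stage $h$. Among the optimal flows, choose one that minimizes $\xi_1+\dots+\xi_K$. We show that $\xi_K=0$, by proving inductively that

$$c_j\xi_j\le\bar\pi_j\qquad\text{for odd }j. \tag{6}$$

For $j=1$ this holds because a typical variable of the first gate has finite cost.

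Suppose that (6) holds for an odd $j<K$. If $\xi_{j+1}=0$, then $\xi_K=0$ and we are done. Otherwise divert a small amount $\delta>0$ of that flow into drain $j+1$. Add $c_{j+1}\delta$ to the loads of $a_{j+1}$ typical variables of the drain, and multiply all later flows and loads by $1-\delta/\xi_{j+1}$. The result is a legal flow with a smaller value of $\sum\xi_l$.

By (3) and (6), the new loads in the drain are at most $c_{j+1}\xi_j\le\bar\pi_j$. By (4) and (5), the cost of the drain therefore rises by at most

$$a_{j+1}c_{j+1}\bar\pi_{j+1}\delta. \tag{7}$$

No later cost rises, since the $\chi_i$ are nondecreasing. If $j+1=K$, then (7) is zero, which contradicts the choice of the flow.

If $j+2\le K$, suppose that $c_{j+2}\xi_{j+2}>\bar\pi_{j+2}$. For small $\delta$, (4) and (5) show that each typical variable of gate $j+2$ saves at least $c_{j+2}\bar\pi_{j+1}\delta$. By (3), the total saving is at least (7), which is again a contradiction. So (6) holds for $j+2$.

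For even $K$ this argument gives $\xi_K=0$ directly. For odd $K$ it follows from (6) and $\bar\pi_K=0$.

There is thus an optimal $v$ over $F_h$ for which no flow passes stage $h$. In the centered case we set the remaining variables to $0$, where their $\Phi_i$ are minimized. Then $v$ belongs to $F$ and is drained.

Linear programming duality gives $q\in\partial\Phi(v)$ with $q\cdot x\ge q\cdot v$ on $F_h$, and hence on $F$. In the centered case, every inequality valid on $F_h$ has zero coefficients on the unrestricted variables. All choices can be made by fixed rules from the call and the first $h$ stages. ∎

**Theorem 4.4.** *Consider a possibly randomized method that makes at most $R$ calls with $k$ segments per variable. Let $K=k+1$ if it is centered and $K=2k+2$ otherwise, and put $C=1024K^2(R+1)$. Suppose that either*

(i) *$n\ge C^{K}$ and $s=\sum_i\omega(x_i)$ with $\beta=C/2$, or*

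(ii) *$n\ge C^{2K-1}$ and $s=\|x\|_2^2$.*

*Then there are a polytope $F\subseteq[-1,1]^n$, a point $z^0\in F$ and a valid solver for which the output fails to be a $\frac14$-solution with probability at least $3/4$.*

Proof: Let $m=16(R+1)$, so that $C=64mK^2$, and take $\beta$ as in lemma 4.1. Then $128mK\le C$. Also $\beta\le C$ in case (i), and $\beta\le C^2$ in case (ii). So the ladder fits in $n$ variables.

Expose the first $m/2$ stages, which determine $z^0$. Regard the output $x$ as one more call, in which each $\Phi_i$ has domain $\{x_i\}$. For each call, expose further stages one at a time until one is good, and answer by lemma 4.3. If the stages run out, give any valid answer.

By induction, everything the method has seen is determined by its random choices and the exposed stages. The remaining stages therefore keep their uniform conditional distribution, and lemma 4.2 applies at every exposure. In the centered case the unexposed variables also remain untouched, as the lemmas require.

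Let $X$ be the number of stages exposed after the first $m/2$. At most $R+1$ of them are good, and each is good with conditional probability at least $1/2$. Hence $\mathbf EX\le2(R+1)=m/8$.

By Markov's inequality, $X<m/2$ with probability at least $3/4$. In that event lemma 4.3 applies to the last call, so the output is either infeasible or drained. By lemma 4.1 it is not a $\frac14$-solution. Averaging over ladders gives a fixed ladder with failure probability at least $3/4$. ∎

Since $1/3>1/4$, we may replace $\omega$ by a sufficiently close smooth even convex function. Part (i) therefore also holds for a differentiable, Lipschitz continuous objective.

In the centered case the theorem remains true if the method may optimize, free of charge, over all points of $F$ that vanish on the untouched variables. While some stage is unexposed, such points send no flow through its first gate, so this section of $F$ is determined by the exposed stages. In particular, the bound covers exact line searches that run to the boundary of $F$, such as that of [Feijoo and Meyer, 84].

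## 5. Computational consequences

**Corollary 5.1.** *Let $k=k(n)$. A $\frac14$-solution of every problem (P) can be found with probability at least $1/2$ in $(\log n)^{O(1)}$ calls if and only if $k=\Omega(\log n/\log\log n)$.*

Proof: Sufficiency follows from theorem 3.3, using $k-1$ segments if $k$ is odd. For necessity we may assume $k\le\log n$. Theorem 4.4(ii) then gives $n^{1/(4k+3)}\le(\log n)^{O(1)}$. ∎

For a convex objective with $L$-Lipschitz gradient on a set of Euclidean diameter $D$, the Frank-Wolfe method has error at most $2LD^2/(R+2)$ after $R\ge1$ calls ([Jaggi, 13]). No centered method with a fixed number of segments improves on this order.

**Corollary 5.2.** *Consider a centered method making at most $R$ calls, and let $n\ge\big(1024(k+1)^2(R+1)\big)^{2k+1}$. There is an instance with $s=\|x\|_2^2$ on which, with probability at least $3/4$, the output $x$ is infeasible or satisfies*

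$$s(x)-s^*\ge\frac{LD^2}{384\,(k+1)^2(R+1)} .$$

Proof: Use the ladders of theorem 4.4(ii), and fix one for which the output is infeasible or drained with probability at least $3/4$. A drain contributes at most $a_jc_j^2\eta^2=8\beta\eta^2$ to the squared norm, so $\|x\|_2^2\le E+8\beta\le9\beta$ on $F$. Any two points of $F$ have nonnegative inner product, so $D^2\le18\beta$. Also $L=2$. By the proof of lemma 4.1, a drained point has error at least

$$\frac{3W}4\ge\frac{3\beta}{2mK^2}\ge\frac{LD^2}{24mK^2}.\qquad∎$$

The hard objectives satisfy the assumptions of [Feijoo and Meyer, 84]. The lower bounds therefore apply to every method for their nonseparable problem class that reaches the constraints only through $k$-segment subproblems. When the constraints are linear, theorem 3.3 applies to each of their direction-finding problems.

For centered two-segment methods and $\epsilon=1/4$, the worst-case number of linear programs has order between $n^{1/3}$ and $n^{1/2}$. In the quadratic case it lies between $n^{1/5}$ and $n^{1/4}$.

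The exact exponents remain open. For centered methods the two bounds differ by at most one segment ($k$ being even for general objectives), and we do not know whether non-centered methods can do better. The lower bounds do not apply to algorithms that inspect the constraints directly, and we have not proved them for node-arc network polytopes. Their constants are also large, so they are consistent with the good behavior reported for problems with a few hundred variables.

## Appendix

We prove lemma 3.2. Drop the subscript $i$. After an affine change of the variable we may assume that $g(t)=t^2$. Since $T\ge8$,

$$A(t)=2zt-z^2+\frac{(t-z)^2}T\le2zt-z^2+\frac{2t^2}T+\frac{z^2}4 .$$

Let $u=G/(4n)+z^2/4$, so that $e=u+z^2/4$. Define $b_k>0$ by $b_k^2=u\,(T/2)^{2k-1}$. We construct an even function $\psi$, the maximum of $k$ tangents to $Tt^2/2$, such that

$$\psi(t)\ge2t^2/T-u\qquad\text{for }|t|\le b_k. \tag{8}$$

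For $k=1$ take $\psi=0$.

For $k=2$ take the tangents at $\pm x$, where $Tx^2/2=u$. Then $\psi(t)=Tx|t|-u$, which satisfies the inequality in (8) for $|t|\le T^2x/2$. This suffices because $(T^2x/2)^2=uT^3/2\ge b_2^2$.

To pass from $k$ to $k+2$ with $T$ fixed, add the tangents at $\pm b_k$. For $b_k\le|t|\le b_{k+2}=T^2b_k/4$, their maximum is

$$Tb_k\big(|t|-b_k/2\big)\ge Tb_k|t|/2\ge2t^2/T .$$

This proves (8).

Now put $\phi(t)=2zt-z^2+\psi(t)$ on $I=[-b_k,b_k]$. Condition (a) holds because $b_k^2\ge4u\ge z^2$. Condition (b) follows from (8) and from $\phi(t)\le t^2+Tt^2/2\le Tt^2$. Condition (c) holds because $Tb_k^2=2u\,(T/2)^{2k}=2u\,16^kn\ge G$. ∎
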